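# Matroid matching in count matroids and in the 3-dimensional rigidity matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Makai proved that the $(k,l)$-count matroid of a sufficiently dense hypergraph has the double circuit property, so that Lovász' min-max formula for matroid matching holds in it. This covers the 2-dimensional rigidity matroid of a complete graph. We improve the theorem in two directions. First, under the same density condition these matroids are pseudomodular, and this remains true when the subsets of the vertex set are replaced by any finite modular lattice. This answers a question of Makai. Second, the generic $C_2^1$-cofactor matroid of a complete graph has the double circuit property. By the recent proof of Graver's maximality conjecture, this is the generic 3-dimensional rigidity matroid, and dimension three was the only undecided case. We also show that, in any matroid, the double circuit property implies the $s$-fold circuit property for every $s$.

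## 1 Introduction

Matroid matching is a common generalization of graph matching and matroid intersection. Let $\mathcal M$ be a matroid on a finite set $E$, with rank function $r=r_{\mathcal M}$ and span function $\mathrm{sp}=\mathrm{sp}_{\mathcal M}$, and let $A\subseteq\binom E2$. The rank of a set of pairs means the rank of its union. A set $M\subseteq A$ is a *matroid matching* if $r(M)=2|M|$, and $\nu_{\mathcal M}(A)$ denotes the largest size of such a set.

In the oracle model, $\nu_{\mathcal M}(A)$ cannot be computed in polynomial time [10, 13]. For linear matroids, Lovász found a min-max formula [12] and an algorithm [13]. The minimum in his formula ranges over subspaces of the ambient vector space. To obtain a formula in terms of the matroid itself, one has to understand its double circuits.

A set $D\subseteq E$ is an *$s$-fold circuit* if it is a union of circuits and $r(D)=|D|-s$. Its *principal partition* $U_1,\dots,U_d$ consists of the parallel classes of the dual of $\mathcal M|D$. We put
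$$C_i=D-U_i,\qquad \mathrm{core}(D)=\bigcap_{i=1}^d\mathrm{sp}(C_i).$$
A 2-fold circuit is called a *double circuit*. Its circuits are exactly $C_1,\dots,C_d$, and it is *non-trivial* if $d\ge3$. As in [14], we say that $\mathcal M$ has the *double circuit property* (DCP) if, in every contraction of $\mathcal M$, the core of every non-trivial double circuit has positive rank.

**Theorem 1.1** (Lovász [11], Dress and Lovász [4]; see [14, Theorem 1.1]). *If $\mathcal M$ has the DCP and $A\subseteq\binom E2$, then*
$$\nu_{\mathcal M}(A)=\min\ r_{\mathcal M}(Z)+\sum_{j=1}^t\left\lfloor\frac{r_{\mathcal M/Z}(A_j)}2\right\rfloor,\tag{1}$$
*where $Z$ ranges over the flats of $\mathcal M$ and $A_1,\dots,A_t$ over the partitions of $A$.*

Björner and Lovász [1] call $\mathcal M$ *pseudomodular* if, for any two flats $F$ and $G$, there is a unique minimal flat $Z\subseteq G$ with $r_{\mathcal M/Z}(F)=r_{\mathcal M/G}(F)$. Their examples include the full linear, algebraic, graphic and transversal matroids, and they asked for lattices whose Dilworth truncations are pseudomodular. Hochstättler and Kern [7] proved that pseudomodular matroids have the DCP.

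Makai [14] considered the *$(k,l)$-matroid* of a hypergraph $(V,E)$, where $k\ge1$ and $l\ge0$. Let $b(X)=\max\{k|X|-l,0\}$, and let $F[X]$ be the set of hyperedges of $F$ contained in $X$. Then $F\subseteq E$ is independent if $|F[X]|\le b(X)$ for all $X\subseteq V$. His main theorem says that this matroid has the DCP provided that
$$r(E[X])=b(X)\quad\text{for every }X.\tag{2}$$
He asked whether it is then pseudomodular. Related classes of polymatroids are studied in his thesis [15].

Jackson, Nixon and Smith [8] showed that $r(\mathrm{core}(D))\le d-s$ for every $s$-fold circuit $D$ with $d$ classes. They say that a matroid has the *$s$-fold circuit property* if equality always holds. They proved this property, for all $s$, for pseudomodular matroids and for the count matroids of complete multigraphs with $1\le l\le k$. That range does not contain the plane rigidity matroid, for which $(k,l)=(2,3)$.

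Makai's theorem gives the DCP for the generic rigidity matroids of complete graphs in dimensions one and two. Hewetson, Jackson, Nixon and Smith [6, Theorem 3.7] showed that in every dimension at least four the $s$-fold circuit property fails on large complete graphs, for each $s\ge2$. They left dimension three open for every $s\ge2$.

We settle both Makai's question and the 3-dimensional case. For the first result, let $\mathcal L$ be a finite lattice, and let $m:\mathcal L\to\mathbb Z$ be a strictly increasing function with
$$m(X)+m(Y)=m(X\wedge Y)+m(X\vee Y).$$
An example is $m=k\cdot\mathrm{height}-l$ on a modular lattice. Let an element $X_e\in\mathcal L$ be assigned to each $e\in E$, and put
$$F[X]=\{e\in F:X_e\le X\},\qquad b(X)=\max\{m(X),0\}.$$
The sets $F$ with $|F[X]|\le b(X)$ for all $X\in\mathcal L$ are the independent sets of a matroid [5], which we call an *$(\mathcal L,m)$-matroid*. We call $X$ *tight* if $r(E[X])=b(X)$.

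**Theorem 1.2.** *An $(\mathcal L,m)$-matroid in which the meet of any two tight elements is tight is pseudomodular. In particular, every $(k,l)$-matroid satisfying (2) is pseudomodular.*

For the second result, let $\mathcal C(V)$ be the generic $C_2^1$-cofactor matroid of the complete graph on $V$; its definition is recalled in Section 2. Let $\mathcal R_3(V)$ be the generic 3-dimensional rigidity matroid of the same graph. Clinch, Jackson and Tanigawa [2] proved that $\mathcal C(V)$ is the unique maximal abstract 3-rigidity matroid. In a recent preprint, Jackson and Tanigawa [9] prove the same for $\mathcal R_3(V)$, so that $\mathcal R_3(V)=\mathcal C(V)$. We use [9] only to transfer our statements from $\mathcal C(V)$ to $\mathcal R_3(V)$.

**Theorem 1.3.** *For every finite set $V$, the matroid $\mathcal C(V)$ has the DCP. Hence, by [9], so does $\mathcal R_3(V)$.*

The proof is an induction on the number of vertices. The statement that survives the induction is condition (b) of the next theorem.

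**Theorem 1.4.** *The following are equivalent for a matroid $\mathcal M$.*

*(a) $\mathcal M$ has the DCP.*

*(b) If $C_1,C_2,C_3$ are distinct circuits in a double circuit $D$ of $\mathcal M$, then $\mathrm{core}(D)\not\subseteq\mathrm{sp}(C_1\cap C_2\cap C_3)$.*

*(c) $\mathcal M$ has the 2-fold circuit property.*

*(d) $\mathcal M$ has the $s$-fold circuit property for every $s\ge1$.*

Together with Theorem 1.1 and [7], these results give the following.

**Theorem 1.5.** *Let $\mathcal N$ be a contraction of a matroid covered by Theorem 1.2 or Theorem 1.3. Then (1) holds in $\mathcal N$ for every set of pairs, and $\mathcal N$ has the $s$-fold circuit property for every $s\ge1$.*

Section 2 collects the facts that we need, and Section 3 describes special cases. Theorem 1.2 is proved in Section 4, and Theorems 1.3 and 1.4 in Section 5.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. It is convenient to keep the elements of $Z$ as loops in $\mathcal M/Z$. This does not affect the DCP, since a non-trivial double circuit contains no loop. Two sets $F,G$ form a *modular pair* if $r(F)+r(G)=r(F\cap G)+r(F\cup G)$.

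If $I$ is independent and $g\in\mathrm{sp}(I)$, the *support* of $g$ in $I$ is the unique minimal subset of $I$ that spans $g$. If $g\notin I$, then $g$ and its support form a circuit.

For distinct circuits $C_i,C_j$ of a double circuit $D$ we have (see also [14, Claim 4.6])
$$\mathrm{sp}(C_i)\cap\mathrm{sp}(C_j)=\mathrm{sp}(C_i\cap C_j).\tag{3}$$
Indeed, $C_i\cap C_j$ is independent, and by submodularity the left side has rank at most $(|C_i|-1)+(|C_j|-1)-(|D|-2)=|C_i\cap C_j|$.

We turn to the cofactor matroid. Let $K(X)=\binom X2$. For an edge set $F$, let $V(F)$ be the set of vertices that it meets. For a vertex $v$, let $N_F(v)$ be the set of neighbours of $v$ in $F$, and let $F-v$ be the set of edges of $F$ not incident with $v$.

Order $V$, and choose algebraically independent reals $x_v,y_v$ $(v\in V)$. Represent an edge $uv$ with $u<v$ by the vector in $(\mathbb R^3)^V$ that has
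$$\big((x_u-x_v)^2,\ (x_u-x_v)(y_u-y_v),\ (y_u-y_v)^2\big)$$
at $u$, the negative of this at $v$, and zero elsewhere. These vectors define $\mathcal C(V)$. We identify edges with their vectors and write $\langle F\rangle$ for the linear span. Thus $\mathrm{sp}(F)$ is the set of edges lying in $\langle F\rangle$.

The following properties are standard (Whiteley [17]).

- **(R1)** If $|X|\ge3$, then $r(K(X))=3|X|-6$. If $|X|=5$, then $K(X)$ is a circuit.
- **(R2)** Every vertex met by a circuit has degree at least four in that circuit.

By (R2), each $K(X)$ is a flat. By (R1), $K(X)\cup K(Y)$ spans $K(X\cup Y)$ whenever $|X\cap Y|\ge3$. In particular, distinct maximal cliques of a flat share at most two vertices. Another consequence of (R2) is the following.

- **(R3)** Let $I$ be independent, let $g\in\mathrm{sp}(I)$, and let $w$ have degree at most three in $I$. If the support of $g$ contains an edge at $w$, then $w$ is an end of $g$.

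**Claim 2.1.** *Let $N\subseteq V-v$ with $|N|\ge3$, and let $F\subseteq K(V-v)$. Then*
$$r(F\cup K(N+v))=r(F\cup K(N))+3,$$
$$\langle F\cup K(N+v)\rangle\cap\langle K(V-v)\rangle=\langle F\cup K(N)\rangle .$$

*Proof.* Take three edges from $v$ to $N$. Together with $K(N)$ they span $K(N+v)$, by (R1). They are independent modulo $\langle K(V-v)\rangle$, by (R2). □

We need one deeper result about $\mathcal C(V)$.

**Theorem 2.2** (Clinch, Jackson and Tanigawa [3, Corollary 5.2 and Theorem 6.3]). *Let $F$ be a flat of $\mathcal C(V)$, and let $\mathcal X$ be the family of its maximal cliques with at least five vertices. Let $F_0$ be the set of edges of $F$ lying in no member of $\mathcal X$.*

*(i) If $F$ is a union of circuits, then $F_0=\emptyset$.*

*(ii) If $d_{\mathcal X}(e)$ denotes the number of members of $\mathcal X$ containing $e$, then*
$$r(F)=|F_0|+\sum_{X\in\mathcal X}(3|X|-6)-\sum_{e\in F-F_0}(d_{\mathcal X}(e)-1).$$

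Since $\binom x2-(3x-6)=\binom{x-3}2$, part (ii) can be written as
$$|F|-r(F)=\sum_{X\in\mathcal X}\binom{|X|-3}2.\tag{4}$$

The next claim is essentially contained in [3, Section 5]. We derive the form that we use from Theorem 2.2.

**Claim 2.3.** *If $v$ has degree four or five in a circuit $C$ of $\mathcal C(V)$, then $K(N_C(v)+v)\subseteq\mathrm{sp}(C)$.*

*Proof.* Let $F=\mathrm{sp}(C)$ and $N=N_F(v)$. Let $B_1+v,\dots,B_t+v$ be the members of $\mathcal X$ that contain $v$, where $v\notin B_j$. The sets $B_j$ pairwise share at most one vertex, and they cover $N$ by Theorem 2.2(i). So it suffices to show that $t=1$.

The set $F-v$ is a flat. Its maximal cliques with at least five vertices are the sets $X-v$ with $X\in\mathcal X$ and $|X-v|\ge5$. Applying (4) to $F$ and to $F-v$, we get
$$|N|-\sum_{j=1}^t(|B_j|-3)=r(F)-r(F-v)\le r(C)-r(C-v)\le4.\tag{5}$$

Next consider the flat $F'=F\cap K(N+v)$. Its maximal cliques with at least five vertices are the sets $B_j+v$, and $|F'|\ge|N|+\sum_j\binom{|B_j|}2$. By (4),
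$$r(F')\ge|N|+\sum_{j=1}^t(2|B_j|-3).$$
If $t\ge2$, then $F'\ne K(N+v)$, so $r(F')\le3|N|-4$. The left side of (5) is then at least $2+3t/2\ge5$, a contradiction. □

Finally, let $\varrho_{\mathcal M}(A)$ be the least size of a set $B\subseteq A$ with $r(B)=r(A)$.

**Theorem 2.4** (Lovász [13]). *In every matroid, $\nu_{\mathcal M}(A)+\varrho_{\mathcal M}(A)=r_{\mathcal M}(A)$.*

## 3 Special cases

### 3.1 Count matroids

Taking $\mathcal L=2^V$ and $m(X)=k|X|-l$ gives the $(k,l)$-matroids, and (2) says that every set is tight. So Theorem 1.2 applies to every matroid covered by Makai's theorem. For $k=1$, the basic instances go back to [1].

In particular, the plane rigidity matroid of a complete graph is pseudomodular and has the $s$-fold circuit property for every $s$. This is so although it lacks the weak series reduction property of Dress and Lovász [14, Section 5].

### 3.2 Dilworth truncations of modular geometries

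Let $\mathcal L$ be a finite modular geometric lattice, for instance a projective geometry, and let $l\ge0$. Put $m=\mathrm{height}-l$, and let $E$ be the set of elements of height $l+1$. The resulting matroid is the $l$-th Dilworth truncation of $\mathcal L$.

Let $X$ have height $t>l$, and take a saturated chain $X_l<\dots<X_t=X$. The sets $E[X_i]$ are flats by Claim 4.2 below. They increase strictly, because every element of $\mathcal L$ is a join of atoms. Hence $r(E[X])\ge t-l$, and every element is tight. These truncations are therefore pseudomodular, which gives a class of the kind asked for in [1].

### 3.3 Rigidity matroids

Combining Theorems 1.3 and 1.4 with [14] and [6] completes the classification by dimension. The generic rigidity matroids of all complete graphs have the DCP if and only if the dimension is at most three.

Condition (b) is most transparent for a double circuit of $\mathcal R_3(V)$ with exactly three classes. By (3), there is then a pair of vertices that lies in the span of each of the three classes separately.

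### 3.4 A rigidity augmentation problem

Let $(V,E')$ be a graph with $|V|\ge3$. Let $A$ be a set of pairs of edges such that $(V,E'\cup\bigcup A)$ is generically rigid in 3-space. We ask for the fewest pairs of $A$ whose addition makes $(V,E')$ rigid. By Theorems 1.5 and 2.4, applied to $\mathcal R_3(V)/E'$, the answer is
$$\max\ 3|V|-6-r(Z)-\sum_{j=1}^t\left\lfloor\frac{r(Z\cup\bigcup A_j)-r(Z)}2\right\rfloor .$$
Here $Z$ ranges over the flats containing $E'$, and $A_1,\dots,A_t$ over the partitions of $A$. Thus optimality is certified by a graph on $V$ and a partition of $A$.

## 4 Structure of connected flats

Theorem 1.2 follows from a criterion that involves only connected flats.

**Theorem 4.1.** *Let $\mathcal M$ be a loopless matroid. Suppose that $Q\cap S_1$ and $Q\cap S_2$ form a modular pair whenever $Q,S_1,S_2$ are connected flats with at least two elements each. Then $\mathcal M$ is pseudomodular.*

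*Proof.* Let $F,G$ be flats, and let $Z_1,Z_2\subseteq G$ be flats with $r_{\mathcal M/Z_i}(F)=r_{\mathcal M/G}(F)$. We have to show that $Z_0=Z_1\cap Z_2$ satisfies the same equation.

By submodularity, $r_{\mathcal M/Z_i}(T)-r_{\mathcal M/G}(T)$ is nonnegative and nondecreasing in $T$. Hence $\mathcal M/Z_1$, $\mathcal M/Z_2$ and $\mathcal M/G$ have the same restriction to $F$.

Suppose that $r_{\mathcal M/Z_0}(F)>r_{\mathcal M/G}(F)$. Then some circuit $T$ of this common restriction is independent in $\mathcal M/Z_0$. If $|T|=1$, then $T\subseteq Z_1\cap Z_2$, which is impossible. So $t=|T|-1\ge1$ and $T\cap G=\emptyset$.

For $i=1,2$, choose a circuit $T_i$ of $\mathcal M$ with $T\subseteq T_i\subseteq T\cup Z_i$. Let $S_i=\mathrm{sp}(T_i)$, which is a connected flat, and let $G_i=G\cap S_i$. Since $r_{\mathcal M/G}(T)=t$, we have
$$r(G_i)\le r(S_i)-t,\qquad r(G_1\cup G_2)\le r(S_1\cup S_2)-t .$$
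The set $T_i-T\subseteq G_i$ has rank $r(S_i)-t$. So the first inequality is an equation, and $G_i=\mathrm{sp}(T_i-T)\subseteq Z_i$.

The components $Q$ of $\mathcal M|G$ are connected flats. For each of them, $Q\cap S_1$ and $Q\cap S_2$ form a modular pair; this is trivial if $|Q|=1$. Summing over the components shows that $G_1,G_2$ is a modular pair. Therefore
$$r(G_1\cap G_2)\ge r(S_1)+r(S_2)-r(S_1\cup S_2)-t\ge r(S_1\cap S_2)-t .$$
As $T\subseteq S_1\cap S_2$ and $G_1\cap G_2\subseteq Z_0$, this gives $r_{\mathcal M/Z_0}(T)\le t$, a contradiction. □

For the rest of this section, $\mathcal M$ is an $(\mathcal L,m)$-matroid. Deleting loops changes neither the tight elements nor the lattice of flats, so we assume that $m(X_e)>0$ for all $e$.

**Claim 4.2.** *Every set $E[X]$ is a flat.*

*Proof.* Let $I$ be a base of $E[X]$ and let $e\notin E[X]$. If $e\in E[W]$, then $W\wedge X<W$ and $m(W)\ge1$. Hence $|I[W]|\le b(W\wedge X)\le m(W)-1$. So $I+e$ is independent. □

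**Claim 4.3.** *If $X\wedge Y$ is tight, then $E[X]$ and $E[Y]$ form a modular pair.*

*Proof.* Extend a base $I_0$ of $E[X\wedge Y]=E[X]\cap E[Y]$ to bases $I_X$ of $E[X]$ and $I_Y$ of $E[Y]$. It suffices to show that $I=I_X\cup I_Y$ is independent.

Let $W\in\mathcal L$. We may assume that $I[W]$ is contained in neither $I_X$ nor $I_Y$. Then $I_X[W]\neq\emptyset$, so $|I_X[W]|\le m(W\wedge X)$. The nonempty independent set $I_0\cup I_Y[W]$ lies in $E[(W\wedge Y)\vee(X\wedge Y)]$, and $|I_0|\ge m(X\wedge Y)$ by tightness. Hence
$$|I_Y[W]-I_0|\le m\big((W\wedge Y)\vee(X\wedge Y)\big)-m(X\wedge Y)=m(W\wedge Y)-m(W\wedge X\wedge Y).$$
Adding the two bounds gives $|I[W]|\le m\big((W\wedge X)\vee(W\wedge Y)\big)\le m(W)$. □

*Proof of Theorem 1.2.* Let $C$ be a circuit, and choose $Y$ with $|C[Y]|>b(Y)$. Minimality of $C$ gives $C\subseteq E[Y]$ and $b(Y)=|C|-1$. So $Y$ is tight, and $\mathrm{sp}(C)=E[Y]$ by Claim 4.2.

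Next, let $X,Y$ be tight with $E[X]\cap E[Y]\ne\emptyset$. By the hypothesis and Claim 4.3,
$$r(E[X]\cup E[Y])=m(X)+m(Y)-m(X\wedge Y)=m(X\vee Y).$$
So $X\vee Y$ is tight, and $E[X\vee Y]=\mathrm{sp}(E[X]\cup E[Y])$.

A connected flat with at least two elements is the union of its circuits through any fixed element. By the last two paragraphs, it equals $E[X]$ for some tight $X$.

Now take three such flats $Q=E[X]$, $S_1=E[Y_1]$ and $S_2=E[Y_2]$. We have $Q\cap S_i=E[X\wedge Y_i]$, and $X\wedge Y_1\wedge Y_2$ is tight. By Claim 4.3, the hypothesis of Theorem 4.1 holds. □

## 5 Structure of double circuits

We begin with the statement about arbitrary matroids.

*Proof of Theorem 1.4.* The implication (d)⇒(c) is trivial.

(c)⇒(b). Let $F_3=\mathrm{sp}(C_1\cap C_2\cap C_3)$, and let $F_j=F_{j-1}\cap\mathrm{sp}(C_j)$ for $4\le j\le d$. Since $U_j\subseteq F_{j-1}$, submodularity gives
$$r(F_j)\le r(F_{j-1})+r(C_j)-r(D)=r(F_{j-1})-|U_j|+1.$$
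As $r(F_3)=\sum_{j\ge4}|U_j|$, we get $r(F_d)\le d-3$. If $\mathrm{core}(D)$ were contained in $F_3$, it would be contained in $F_d$, contrary to (c).

(b)⇒(a). Let $U$ be a non-trivial double circuit of $\mathcal M/Z$ with circuits $C_1,\dots,C_d$, and let $B$ be a base of $Z$. The union $D$ of the circuits of $\mathcal M$ contained in $U\cup B$ is a double circuit. It contains circuits $C_i'$ with $C_i'-B=C_i$. By (b), there is
$$p\in\mathrm{core}(D)-\mathrm{sp}(C_1'\cap C_2'\cap C_3').$$
Then $p\in\mathrm{sp}_{\mathcal M/Z}(C_i)$ for all $i$, and it remains to show that $p\notin\mathrm{sp}(B)$.

Suppose otherwise, and let $S$ be the support of $p$ in $B$. By (3), $C_1'\cap C_2'$ spans $p$. Both $S$ and $C_1'\cap C_2'$ lie in the independent set $B\cup(C_1\cap C_2)$, so $S\subseteq C_1'\cap C_2'$. In the same way $S\subseteq C_1'\cap C_3'$. This contradicts the choice of $p$.

(a)⇒(d). Let $D$ be an $s$-fold circuit with classes $U_1,\dots,U_d$, and let $Z=\mathrm{core}(D)$. By [8, Theorem 4.1], $r(Z)\le d-s$. Suppose that $r(Z)<d-s$, and put $\mathcal N=(\mathcal M/Z)|D$.

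For any $e,f\in D$, the set $D-e-f$ spans $Z$, because it either spans $D$ or contains some $D-U_i$. Hence deleting one or two elements from $D$ lowers the rank by the same amount in $\mathcal N$ as in $\mathcal M$. So the dual $\mathcal N^*$ is loopless, and its parallel classes are $U_1,\dots,U_d$. Its rank is $s+r(Z)<d$. It therefore has a circuit $\{a_1,\dots,a_q\}$ with $q\ge3$.

Extend $\{a_1,\dots,a_{q-1}\}$ to a base $B$ of $\mathcal N^*$, and let $H=\mathrm{sp}_{\mathcal N^*}(B-a_1-a_2)$. The matroid $\mathcal N^*/H$ has rank two, and any two of $a_1,a_2,a_q$ form a base of it. Thus $U=D-H$ is a non-trivial double circuit of $\mathcal M/Z$. Its circuits are the complements in $D$ of the hyperplanes of $\mathcal N^*$ containing $H$. Each $U_i$ lies in such a hyperplane, so each $D-U_i$ contains a circuit of $U$.

By (a), there is an element $p\notin Z$ spanned in $\mathcal M/Z$ by every circuit of $U$. Then
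$$p\in\mathrm{sp}((D-U_i)\cup Z)=\mathrm{sp}(D-U_i)\quad\text{for every }i.$$
So $p\in Z$, a contradiction. □

By Theorem 1.4, Theorem 1.3 follows from the next statement.

**Theorem 5.1.** *The matroid $\mathcal C(V)$ satisfies condition (b) of Theorem 1.4.*

As usual in rigidity theory [16], we reduce at vertices of degree at most five. Claim 5.3 shows that all such vertices of a minimal counterexample are of one special type. We then remove one of them, and use three others to show that the smaller double circuit is still a counterexample.

*Proof.* We first describe a double circuit $D$ in linear terms. A *dependency* is a function $\omega:D\to\mathbb R$ with $\sum_{e\in D}\omega(e)e=0$. The dependencies form a 2-dimensional space. Two edges belong to the same class exactly when evaluation at them gives proportional linear forms on this space.

Fix a nowhere zero dependency $\omega_0$. Every dependency satisfies $\omega=\lambda_i(\omega)\,\omega_0$ on $U_i$, where $\lambda_1,\dots,\lambda_d$ are pairwise linearly independent linear forms. Let $x=\sum_{e\in D}\xi(e)e$. Any two such expansions of $x$ differ by a dependency. So, for $\emptyset\neq T\subseteq[d]$,
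$$x\in\Big\langle\bigcap_{i\in T}C_i\Big\rangle\iff\xi\text{ agrees with some dependency on }\bigcup_{i\in T}U_i.\tag{6}$$
In particular,
$$x\in\langle C_i\rangle\iff\xi\text{ is a multiple of }\omega_0\text{ on }U_i.\tag{7}$$

Suppose now that (b) fails. Choose a counterexample $D$ for which $n=|V(D)|$ is smallest, and number its classes so that
$$\mathrm{core}(D)\subseteq\mathrm{sp}(Z),\qquad\text{where } Z=C_1\cap C_2\cap C_3.\tag{8}$$

Given an independent set $I$ and a vector $g\in\langle I\rangle$, we write $g=\sum_{e\in I}g(e)e$ and regard $g$ as a function on $I$. Minimality of $n$ lets us produce a new edge from two given ones.

**Claim 5.2.** *Let $I$ be independent with $|V(I)|<n$. Let $g,h\in\mathrm{sp}(I)$, and let $S$ be the intersection of their supports. Suppose that $h/g$ takes distinct values at $e_1,\dots,e_q\in S$, where $1\le q\le3$. Then there is an edge $p\in\mathrm{sp}(I)$ with the following properties.*

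*(i) $p$ vanishes outside $S$, and $p$ is a multiple of $g$ on each level set of $h/g$ in $S$.*

*(ii) On $\{e_1,\dots,e_q\}$, the function $p$ is nonzero if $q=1$, is not a multiple of $g$ if $q=2$, and is not a linear combination of $g$ and $h$ if $q=3$.*

*Proof.* If $g=h$ or $g\in I$, then $q=1$ and we take $p=g$. If $h\in I$, then $q=1$ and we take $p=h$.

Otherwise $g$, $h$ and their supports form a double circuit $D'$ on fewer than $n$ vertices. Its dependencies are the functions $\omega_{\alpha,\gamma}$ that equal $\alpha g+\gamma h$ on $D'\cap I$, take the value $-\alpha$ at $g$, and take the value $-\gamma$ at $h$. So its classes are the level sets of $h/g$ in $S$ and two further sets $A_g$ and $A_h$. Here $A_g$ consists of $g$ and the part of its support outside $S$, and $A_h$ is defined likewise.

Select three classes: those of $e_1,\dots,e_q$, together with $A_h$ if $q\le2$, and also $A_g$ if $q=1$. By minimality of $n$, some $p\in\mathrm{core}(D')$ is not spanned by the complement of these three classes in $D'$.

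The expansion of $p$ in $I$ is an expansion in $D'$ with coefficient zero at $g$ and at $h$. By (7), it vanishes on $A_g\cup A_h$ and is a multiple of $g$ on each level set. This is (i).

If (ii) failed, we would have $p=\alpha g+\gamma h$ on $\{e_1,\dots,e_q\}$, with $\gamma=0$ if $q\le2$ and $\alpha=0$ if $q=1$. The expansion would then agree with $\omega_{\alpha,\gamma}$ on the three selected classes, contradicting (6). □

**Claim 5.3.** *Every vertex $v\in V(D)$ of degree at most five in $D$ has exactly one edge in each of $U_1,U_2,U_3$ and exactly two edges in $Z$.*

*Proof.* Let $N=N_D(v)$. By (R2), each $C_i$ has either no edge or at least four edges at $v$. So there are two cases. In each of them we define a set $J\subseteq[d]$ and an independent set $I\subseteq K(V(D)-v)$ that spans $K(N)$.

*Case 1: all edges at $v$ lie in one class $U_a$.* Choose an index $c\ne a$ and an edge $f\in U_c$, and let $J=[d]-\{a,c\}$. Extend $C_c-v$ to a base of $(C_c-v)\cup K(N)$ by adding a set $R\subseteq K(N)$. Put
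$$I=(C_c-v)\cup R\cup(U_c-f).$$
By Claim 2.3, $R\subseteq\mathrm{sp}(C_c)$. The set $U_c-f$ is independent modulo $\langle C_c\rangle$, since $r(D-f)-r(C_c)=|U_c|-1$. Hence $I$ is independent. It contains $C_a-f$. So $f\in\mathrm{sp}(I)-I$, and the support of $f$ is $C_a-f$.

*Case 2: $v$ has five edges, and they lie in five different classes.* Write these edges as $vv_i\in U_i$ $(i\in\Lambda)$. Let $J=[d]-\Lambda$, $I=D-v$ and $R=\emptyset$. The set $I$ is independent because it contains no $C_i$. For $i\in\Lambda$, Claims 2.3 and 2.1 give
$$r\big((C_i-v)\cup K(N-v_i)\big)=r(C_i)-3=|C_i-v|.$$
Hence
$$K(N-v_i)\subseteq\mathrm{sp}(C_i-v),\tag{9}$$
and consequently $K(N)\subseteq\mathrm{sp}(I)$.

It suffices to prove that $J\cap\{1,2,3\}=\emptyset$. This excludes Case 1, and in Case 2 it gives $\{1,2,3\}\subseteq\Lambda$.

In both cases $I$ contains $U_J=\bigcup_{j\in J}U_j$. Call an edge $g\in\mathrm{sp}(I)$ *admissible* if for every $j\in J$ there is a scalar $g_j$ with $g=g_j\omega_0$ on $U_j$. Call it *pure* if, in addition, it vanishes on $I-U_J$. By (7), pure edges belong to $\mathrm{core}(D)$. We construct many pure edges in three steps.

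*Step 1. For any one or two indices of $J$, the corresponding coordinates $g_j$ of the admissible edges span $\mathbb R$ or $\mathbb R^2$, respectively.*

For $j\in J$, the circuit $C_j$ contains all edges at $v$. So $K(N)\subseteq\mathrm{sp}(C_j)$ by Claim 2.3. For $g\in K(N)$ we obtain
$$\sum_{e\in I\cap D}g(e)e=g-\sum_{e\in R}g(e)e\in\langle C_j\rangle .$$
By (7), every edge of $K(N)$ is admissible. In Case 1 the edge $f$ is admissible too, because its expansion comes from a dependency.

For a dependency $\omega$, let $x_\omega=\sum_{e\in I\cap D}\omega(e)e$. The sum of $\omega(e)e$ over the edges at $v$ lies in $\langle K(N+v)\rangle\cap\langle K(V-v)\rangle$, which is $\langle K(N)\rangle$ by Claim 2.1. So $x_\omega$ is a linear combination of edges of $K(N)$ and, in Case 1, of $f$. On $U_j$ it equals $\lambda_j(\omega)\omega_0$. Step 1 follows, since the forms $\lambda_j$ are pairwise independent.

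*Step 2. For $j\in J$ and $e\in I-U_J$, some admissible edge $g$ has $g_j\ne0$ and $g(e)=0$.*

In Case 1, take $g=f$ if $e\in U_a\cup R$. Otherwise $e\in U_c$. Take a dependency $\omega$ with support $C_c$. Then $x_\omega\in\langle K(N)\rangle$ and $\lambda_j(\omega)\ne0$, so some $g\in K(N)$ has $g_j\ne0$. This edge is spanned by $(C_c-v)\cup R$, so $g(e)=0$.

In Case 2, we have $e\in U_i$ for some $i\in\Lambda$. Take a dependency $\omega$ with support $C_i$. Claim 2.1 gives $x_\omega\in\langle K(N-v_i)\rangle$. So some $g\in K(N-v_i)$ has $g_j\ne0$, and $g(e)=0$ by (9).

*Step 3. If $J'\subseteq J$ and $1\le|J'|\le3$, then the vectors $(p_j)_{j\in J'}$ of the pure edges $p$ span $\mathbb R^{J'}$.*

When Claim 5.2 is applied to admissible edges $g,h$, each $U_j$ with $j\in J$ is either disjoint from $S$ or contained in one level set. So the resulting edge $p$ is admissible, and it is pure if $g$ is pure. Let $W\subseteq\mathbb R^{J'}$ be the span in question.

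Let $J'=\{j\}$. Choose an admissible $g$ with $g_j\ne0$ and with minimal support. Suppose that its support contains an edge $e\notin U_J$. Step 2 gives an admissible $h$ with $h_j\ne0$ and $h(e)=0$. Claim 5.2, with $q=1$ and $e_1\in U_j$, then contradicts the choice of $g$. So $g$ is pure.

Let $|J'|=2$, and suppose that $W\ne\mathbb R^{J'}$. By the previous case, $W$ is spanned by the vector of a pure edge $g$ with both coordinates nonzero. By Step 1, some admissible $h$ has its vector outside $W$. If both coordinates of $h$ are nonzero, apply Claim 5.2 with $q=2$. Otherwise apply it with $q=1$, which gives a vector with exactly one nonzero coordinate. Either way we obtain a pure edge whose vector is outside $W$, a contradiction.

Let $|J'|=3$, and suppose that $W\ne\mathbb R^{J'}$. By the previous case, $W$ is a plane that projects bijectively onto each pair of coordinates. Choose pure edges $g,h$ whose vectors form a basis of $W$. These vectors are independent on every pair of coordinates, so each has at most one zero. Let $q\ge1$ be the number of coordinates at which both are nonzero. The ratios $h_j/g_j$ at these coordinates are distinct. If $q=2$, name the edges so that $g$ vanishes at the remaining coordinate. Apply Claim 5.2 at these $q$ coordinates to obtain a pure edge $p$.

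- If $q=1$, the vector of $p$ has exactly one nonzero coordinate.
- If $q=2$, it vanishes where the vector of $g$ does, but is not a multiple of that vector.
- If $q=3$, it is not a combination of the vectors of $g$ and $h$.

In each case it lies outside $W$, a contradiction. This proves Step 3.

Suppose finally that $J'=J\cap\{1,2,3\}$ is nonempty. By Step 3, some linear combination of pure edges has an expansion in $D$ that is nonzero on exactly one of $U_1,U_2,U_3$. By (8), this combination lies in $\langle Z\rangle$. Then (6) gives a nonzero dependency that vanishes on two classes, which is impossible. □

Let $P$ be the set of vertices of degree five in $D$. By Claim 5.3, all other vertices of $D$ have degree at least six. Since $|D|=r(D)+2\le3n-4$, we have $|P|\ge8$.

For $\{i,j,j'\}=\{1,2,3\}$, let $B_i=Z\cup U_i=C_j\cap C_{j'}$. This set is independent, and every vertex of $P$ has degree three in it. For $u\in P$, let $u',u''$ be its neighbours in $Z$, and let $u_i$ be its neighbour in $U_i$. Claim 2.3 and (3) give
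$$K(\{u,u',u'',u_i\})\subseteq\mathrm{sp}(C_j)\cap\mathrm{sp}(C_{j'})=\mathrm{sp}(B_i).\tag{10}$$

**Claim 5.4.** *There are distinct vertices $u,w_1,w_2,w_3\in P$ such that none of $w_1,w_2,w_3$ is adjacent to $u$ in $D$.*

*Proof.* Otherwise $|P|=8$, and all neighbours of every $u\in P$ lie in $P$. Let $u\in P$. By (10), $B_1$ spans $u'u''$.

Suppose that $u'u''\notin B_1$. By (R2), its support contains all three edges of $B_1$ at $u'$, and one of these is $uu'$. This contradicts (R3) at $u$. So $u'u''\in B_1$. Likewise $u'u''\in B_2$, and hence $u'u''\in Z$.

Thus every vertex of $P$ has degree two in $Z$ and lies in a triangle of $Z$ inside $P$. So $P$ is partitioned into triangles, contrary to $|P|=8$. □

Fix such vertices $u,w_1,w_2,w_3$, and let $N=N_D(u)$. For $i=1,2,3$, let $L_i$ be the set of edges of $U_i$ that meet $\{w_1,w_2,w_3\}$. Put
$$L=L_1\cup L_2\cup L_3,\qquad Y=D-L.$$
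No edge of $L$ meets $u$. Each $Y\cup L_i$ is independent, because it misses edges from two different classes. In particular, $Y$ spans no edge of $L$.

By (R3), the support in $B_i$ of an edge on the left side of (10) avoids $w_1,w_2,w_3$. So $Y$ spans all three copies of $K_4$ in (10). They share the triangle $uu'u''$, and therefore
$$K(N+u)\subseteq\mathrm{sp}(Y).$$
Let $Y'$ be a base of $(Y-u)\cup K(N)$. Claim 2.1 gives
$$\langle Y'\rangle=\langle Y\rangle\cap\langle K(V-u)\rangle .$$
Hence $Y'\cap L=\emptyset$, and a linear combination of edges of $L$ lies in $\langle Y'\rangle$ if and only if it lies in $\langle Y\rangle$.

Both $Y$ and $Y'$ are independent. So restriction to $L$ maps the dependencies of $Y\cup L$, and also those of $Y'\cup L$, bijectively onto the same space. It follows that the union $D'$ of the circuits in $Y'\cup L$ is a double circuit, and that $L_1,L_2,L_3$ lie in three different classes $U_1',U_2',U_3'$ of $D'$. Write $C_i'=D'-U_i'$.

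Since $V(D')\subseteq V(D)-u$, minimality of $n$ gives an edge
$$p\in\mathrm{core}(D')-\mathrm{sp}(C_1'\cap C_2'\cap C_3').$$
By (3), $p$ has an expansion in $C_2'\cap C_3'\subseteq Y'\cup L_1$. By the choice of $p$, this expansion is not identically zero on $U_1'$. As $p\in\langle C_1'\rangle$, it is nowhere zero on $U_1'$, by (7).

Now express the edges of $Y'$ in terms of $Y$. This shows that the support of $p$ in the independent set $Y\cup L_1$ contains $L_1$. Each of $w_1,w_2,w_3$ has degree three in $Y\cup L_1$ and is met by $L_1$. By (R3), all three vertices are ends of the edge $p$. This contradiction proves Theorem 5.1, and with it Theorem 1.3. □

## 6 Open questions

We do not know whether $\mathcal R_3(V)$ is pseudomodular. Theorem 4.1 does not apply to it. To see this, let $|V|=8$, and let $Q$ consist of two copies of $K_5$ sharing the edge $uv$. Take $S_1=K(V-u)$ and $S_2=K(V-v)$. Then $Q\cap S_1$ and $Q\cap S_2$ both have rank 12, while their union has rank 17 and their intersection has rank 6.

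It is also natural to ask whether the higher cofactor matroids have the DCP. Our induction would need a substitute for Claim 2.3 at vertices of larger degree, and a new analysis of how the principal partition can split the edges at such a vertex.
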